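# Delayed Feedback without Repeated Inputs in Online Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

In online structured prediction, the *surrogate regret* compares the learner's target loss with the surrogate loss of the best linear estimator of norm at most $B$. A delay of $D$ rounds is known to cost a factor of $D+1$, but the lower bound shows each input $D+1$ times in a row. We ask whether delay is still costly when the inputs awaiting feedback do not resemble one another. Let $\rho$ be the largest spectral norm of their Gram matrix.

With full information, the answer is no. We give a polynomial-time update with surrogate regret $O(\rho B^2)$ under arbitrary unknown delays, and its dependence on $\rho$ is optimal.

With bandit feedback, the answer is yes. For ranking $\mathrm{polylog}(D)$ items under the Hamming loss, we construct separable sequences in which any $D+1$ consecutive inputs are orthonormal, yet every learner loses $D^{-\varepsilon}\min\{B\sqrt T,DB^2\}$ in $T$ rounds. On the same sequences, delay alone or bandit feedback alone costs only $\tilde O(B^2)$. The construction embeds the local decoder of a Reed–Muller code in an assignment problem. We also prove a bandit upper bound of $O(\rho B^2+B\sqrt T)$, whose constant for ranking is polynomial in the number of items. These bounds determine the minimax surrogate regret of this ranking problem up to $D^{O(\varepsilon)}$ factors when $B^2\ge D^{1+\varepsilon}$ and $T\le D^2B^2$.

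## 1 Introduction

Many prediction tasks have outputs that are combinatorial objects, such as label sets or rankings. A common approach embeds the finite output set $\mathcal Y$ in $\mathbb R^d$, trains a model of score vectors with a convex surrogate loss $S$, and decodes the scores into outputs. In *online structured prediction* (OSP), the learner sees an input $x_t$, predicts $\hat y_t\in\mathcal Y$, and suffers a target loss $L(\hat y_t;y_t)$. Its surrogate regret against a linear estimator $U$ is
$$\mathcal R_T=\sum_{t=1}^T L(\hat y_t;y_t)-\sum_{t=1}^T S(Ux_t;y_t).$$
When $y_t$ is revealed at once and $\|U\|_{\rm F}\le B$, the expected surrogate regret can be kept at $O(B^2)$ for every $T$ [20, 22].

Shibukawa, Tsuchiya, Sakaue, and Yamanishi [21] extended this theory to delayed feedback and to bandit feedback, where only the loss value is observed. For full information with delay $D$, they proved a bound of $O((D+1)B^2)$ and showed that the factor $D+1$ is necessary. For delayed bandit feedback, their bounds grow as $\sqrt{(K+D)T}$ and $D^{1/3}T^{2/3}$, where $K=|\mathcal Y|$.

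Their lower bound presents one input $D+1$ times before its label arrives, so the learner pays repeatedly for one missing piece of information. A system that serves many unrelated users may have a long delay and no such repetition. This raises the following question.

> *Does delay still hurt if the inputs that await feedback are nearly orthogonal?*

**Table 1.** Surrogate regret under delayed feedback. Here $\rho$ is the redundancy (Section 2.4), $m$ is the number of ranked items, and SELF\* and $\omega$ are defined in Assumption 4.1. The lower bounds hold in the parameter ranges given in their statements.

| Reference | Feedback | Target loss | Bound |
|---|---|---|---|
| [21, Thm. 4.4] | Full-info, fixed delay | General | $O((D+1)B^2)$ |
| **Theorem 3.2** | Full-info, any delays | General | $O(\rho B^2)$ |
| **Proposition 3.4** | Full-info, fixed delay | Ranking | $\Omega(\rho B^2/m)$ |
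| [21, Thm. 5.1] | Bandit, fixed delay | General | $O(B\sqrt{(K+D)T})$ |
| [21, Thm. 5.2] | Bandit, fixed delay | SELF\* | $O((\omega D)^{1/3}(BT)^{2/3})$ |
| **Theorem 4.2** | Bandit, any delays | General | $O(\rho B^2+B\sqrt{KT})$ |
| **Theorem 4.2** | Bandit, any delays | SELF\* | $O(\rho B^2+B\sqrt{\omega T})$ |
| **Theorem 4.3** | Bandit, fixed delay, $\rho=1$ | Ranking | $\Omega(D^{-\varepsilon}\min\{B\sqrt T,DB^2\})$ |

**Our contributions.** We measure repetition by the *redundancy* $\rho$, the largest spectral norm of the Gram matrix of simultaneously pending inputs. It equals $D+1$ in the lower bound of [21] and $1$ when pending inputs are orthonormal.

Under full information, $\rho$ replaces $D+1$ (Theorem 3.2). Our update needs no knowledge of the delays or of $\rho$. The coefficient $\rho$ in its linearized regret bound is optimal for every input sequence and every delay sequence (Proposition 3.3). Neither of the two fixed-delay updates used in [21] attains the $O(\rho B^2)$ bound (Proposition 3.5).

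Under bandit feedback, the same update gives $O(\rho B^2+B\sqrt T)$ (Theorem 4.2). The delay no longer multiplies a power of $T$, and the rate without explicit dependence on $K$ improves from $T^{2/3}$ to $\sqrt T$.

Our main result is that the term $B\sqrt T$ is essentially unavoidable until it reaches $DB^2$, even when $\rho=1$ and the data are separable (Theorem 4.3). The bound holds for learners with unlimited computation. On the same class of sequences, removing either the delay or the bandit restriction reduces the loss to $\tilde O(B^2)$. Thus, two restrictions that are individually cheap can together cost a factor of $D^{1-\varepsilon}$.

Correlation between inputs has been used before to analyze delayed and parallel gradient methods, most closely by Langford et al. [13]. Our update adapts an idea from $H^\infty$ estimation [6]. Appendix A discusses these connections.

## 2 Preliminaries

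**Notation.** Let $[n]=\{1,\dots,n\}$. We write $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm op}$ for the Frobenius and spectral norms, and $e_i$ for standard basis vectors. The space $\mathbb R^d$ carries a norm $\|\cdot\|$ with $\|\cdot\|_2\le\kappa\|\cdot\|$.

### 2.1 Online structured prediction with delays

Before the game, the environment fixes inputs $x_t\in\mathbb R^n$ with $\|x_t\|_2\le1$, outputs $y_t\in\mathcal Y$, and integer delays $\tau_t\ge0$. The feedback of round $t$ arrives, with its index, at the end of round $t+\tau_t$. It is $y_t$ under *full information* and $L(\hat y_t;y_t)$ under *bandit feedback*. A fixed delay means $\tau_t=D$ for all $t$. We use the conditions of [21].

**Assumption 2.1.** Distinct outputs satisfy $\|y-y'\|\ge\nu$. For each $y\in\mathcal Y$, the function $L(\cdot;y)\colon\operatorname{conv}(\mathcal Y)\to[0,1]$ is affine, vanishes exactly at $y$, and satisfies $L(y';y)\le\gamma\|y'-y\|$.

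A sequence is *$B$-separable* if some $U$ with $\|U\|_{\rm F}\le B$ has zero surrogate loss on it. The surrogate regret against that $U$ is the learner's total target loss.

### 2.2 Fenchel–Young loss and randomized decoding

Let $\Psi$ be differentiable, of Legendre type, and $\lambda$-strongly convex with respect to $\|\cdot\|$, with $\operatorname{conv}(\mathcal Y)\subseteq\operatorname{dom}\Psi$ and $\operatorname{dom}\Psi^*=\mathbb R^d$. Let $\Omega$ be its restriction to $\operatorname{conv}(\mathcal Y)$. The Fenchel–Young loss is $S(\theta;y)=\Omega^*(\theta)+\Omega(y)-\langle\theta,y\rangle$, and we write $\hat y_\Omega=\nabla\Omega^*$. As in [21], we assume $\lambda>4\gamma/\nu$ and put
$$a=1-\frac{4\gamma}{\lambda\nu},\qquad b=\frac{2\kappa^2}{\lambda}.$$

**Proposition 2.2** ([2]; [20, Proposition 3 and Lemma 4]). *The function $S(\cdot;y)$ is convex, its gradient is $\hat y_\Omega(\theta)-y$, and $S(\theta;y)\ge\frac\lambda2\|\hat y_\Omega(\theta)-y\|^2$. There is a randomized decoding $\phi_\Omega$ with $\mathbb E[L(\phi_\Omega(\theta);y)]\le(1-a)S(\theta;y)$ for all $\theta$ and $y$.*

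For the learner's score vector $\theta_t$, write $S_t=S(\theta_t;y_t)$ and $g_t=\hat y_\Omega(\theta_t)-y_t$. The proposition gives
$$\|g_t\|_2^2\le bS_t,\qquad S_t-S(Ux_t;y_t)\le\langle g_t,\theta_t-Ux_t\rangle.\tag{1}$$

### 2.3 Ranking

By *ranking* we mean the following instance. The set $\mathcal Y$ consists of the $m\times m$ permutation matrices, so $d=m^2$. The target loss is the Hamming loss $L(y';y)=1-\langle y',y\rangle/m$. The surrogate is the SparseMAP loss, given by $\Psi=\frac12\|\cdot\|_2^2$.

With the Euclidean norm, $\nu=2$, $\gamma=m^{-1/2}$, and $\lambda=\kappa=1$. We take $m\ge16$, so $a\ge1/2$ and $b=2$. The surrogate loss vanishes exactly when $y$ is the projection of $\theta$ onto $\operatorname{conv}(\mathcal Y)$. Equivalently,
$$S(\theta;y)=0\iff\langle\theta,y-y'\rangle\ge\tfrac12\|y-y'\|_2^2\quad\text{for all }y'\in\mathcal Y.\tag{2}$$
This holds if $\theta=y$, and also if the score of $y$ exceeds every other score by at least $m$.

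### 2.4 Redundancy

The rounds pending at time $t$, including $t$ itself, form the set $P_t=\{s\le t:s+\tau_s\ge t\}$. Define
$$\rho_t=\max_{t'\le t}\Big\|\sum_{s\in P_{t'}}x_sx_s^\top\Big\|_{\rm op},\qquad\rho=\rho_T.$$
The learner knows $\rho_t$ once it sees $x_t$, and $\rho\le\max_t|P_t|\le1+\max_t\tau_t$.

For a fixed delay and i.i.d. inputs with second-moment matrix $\Sigma$, the matrix Chernoff bound gives $\mathbb E[\rho]=O((D+1)\|\Sigma\|_{\rm op}+\log(2nT))$. For isotropic unit vectors, this is $O(D/n+\log(2nT))$.

## 3 Delayed full-information feedback

### 3.1 Algorithm based on a negative quadratic term with $O(\rho B^2)$ regret

**Algorithm.** The parameters are $\eta,\alpha>0$. When the feedback of round $s$ arrives, the learner forms an estimate $\hat g_s$ of $g_s$. In round $t$, it sets $\theta_t=W_tx_t$, where
$$W_t=\operatorname*{argmin}_{W\in\mathbb R^{d\times n}}\Big\{\frac{\rho_t+\alpha}2\|W\|_{\rm F}^2+\eta\sum_{s\in[t]\setminus P_t}\langle\hat g_s,Wx_s\rangle-\frac12\sum_{s\in P_t\setminus\{t\}}\|Wx_s-\theta_s\|_2^2\Big\}.\tag{3}$$
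By the definition of $\rho_t$, the objective is an $\alpha$-strongly convex quadratic. The update therefore takes one eigenvalue computation and one linear solve.

The last term moves the estimator away from its own unconfirmed scores. If pending inputs are orthonormal, this term does not affect $\theta_t$, and the scores are those of delayed gradient descent. If all inputs are the same unit vector, the delay is $D$, and $\alpha\to0$, then (3) gives $\theta_t=\theta_{t-D-1}-\eta\hat g_{t-D-1}$. This is BOLD [9], which interleaves $D+1$ independent learners.

**Regret bounds and analysis.** We state the main lemma for estimated gradients so that Section 4 can reuse it. The learner uses an independent random seed in each round. The estimate $\hat g_t$ is a function of $\theta_t$, $y_t$, and the seed of round $t$, and its mean over that seed is $g_t$.

**Lemma 3.1.** *For every $U$, update (3) satisfies*
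$$\mathbb E\sum_{t=1}^T\langle g_t,\theta_t-Ux_t\rangle\le\frac{\rho+\alpha}{2\eta}\|U\|_{\rm F}^2+\frac\eta2\,\mathbb E\sum_{t=1}^T\Big(\|g_t\|_2^2+\frac{\|\hat g_t-g_t\|_2^2}{1+\alpha}\Big).$$

*Proof.* Divide round $t$ into three kinds of events. First, a coefficient $\Lambda$, initially $\alpha$, rises to $\rho_t+\alpha$. Next, $\theta_t$ is chosen. Finally, feedback arrives one item at a time. After round $T$, deliver all remaining feedback. At each moment, put
$$F(W)=\frac\Lambda2\|W\|_{\rm F}^2-\frac12\sum_{s\text{ predicted}}\|Wx_s-\theta_s\|_2^2+\frac12\sum_{s\text{ delivered}}\|Wx_s-\theta_s+\eta\hat g_s\|_2^2.$$
During round $t$, the predicted but undelivered rounds form a subset of $P_t$. Hence $F$ is always $\alpha$-strongly convex. Initially $\min F=0$, and we follow this minimum through the events.

Raising $\Lambda$ cannot decrease it.

Just before $\theta_t$ is chosen, $F$ equals the objective in (3) plus a constant. The prediction subtracts $\frac12\|(W-W_t)x_t\|_2^2$, whose value and gradient vanish at $W_t$. Since $F$ remains convex, its minimum is unchanged.

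Just before the feedback of round $s$ arrives, let $\bar W_s$ be the minimizer and put $\delta_s=\bar W_sx_s-\theta_s$. Because $\|x_s\|_2\le1$, the arrival increases the minimum by at least
$$\min_{\Delta}\Big\{\frac\alpha2\|\Delta\|_{\rm F}^2+\frac12\|\Delta x_s+\delta_s+\eta\hat g_s\|_2^2\Big\}\ge\frac{\alpha}{2(1+\alpha)}\|\delta_s+\eta\hat g_s\|_2^2.$$

At the end, expanding $F(U)\ge\min F$ gives
$$\eta\sum_s\langle\hat g_s,\theta_s-Ux_s\rangle\le\frac{\rho+\alpha}2\|U\|_{\rm F}^2+\frac{\eta^2}2\sum_s\|\hat g_s\|_2^2-\frac{\alpha}{2(1+\alpha)}\sum_s\|\delta_s+\eta\hat g_s\|_2^2.$$

The seed of round $s$ does not influence $F$ before that round's feedback arrives. It is therefore independent of $(\theta_s,g_s,\delta_s)$. In expectation, we may replace $\hat g_s$ by $g_s$ on the left. Moreover,
$$\mathbb E\|\hat g_s\|_2^2=\mathbb E\|g_s\|_2^2+\mathbb E\|\hat g_s-g_s\|_2^2,\qquad\mathbb E\|\delta_s+\eta\hat g_s\|_2^2\ge\eta^2\,\mathbb E\|\hat g_s-g_s\|_2^2.$$
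Substituting and dividing by $\eta$ proves the lemma. ∎

**Theorem 3.2.** *Under full information, take $\hat g_t=g_t$, $\eta=2a/b$, any $\alpha>0$, and $\hat y_t=\phi_\Omega(\theta_t)$. For all delays and every $U$,*
$$\mathbb E[\mathcal R_T]\le\frac{b(\rho+\alpha)}{4a}\|U\|_{\rm F}^2.$$

*Proof.* Proposition 2.2, (1), and Lemma 3.1 give
$$\mathbb E[\mathcal R_T]\le\frac{\rho+\alpha}{2\eta}\|U\|_{\rm F}^2+\Big(\frac{\eta b}2-a\Big)\sum_tS_t.$$
The last coefficient is zero. ∎

### 3.2 Lower bounds in terms of the redundancy

Since $\alpha$ can be arbitrarily small, the next result shows that Lemma 3.1 has the optimal coefficient on every instance.

**Proposition 3.3.** *Fix the inputs, the delays, and $\eta>0$. Suppose an algorithm, which may know them in advance, guarantees*
$$\mathbb E\sum_t\langle g_t,\theta_t-Ux_t\rangle\le\frac{\Lambda}{2\eta}\|U\|_{\rm F}^2+\frac\eta2\sum_t\|g_t\|_2^2$$
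*for every $U$ and all fixed vectors $g_1,\dots,g_T$ revealed with these delays. Then $\Lambda\ge\rho$.*

*Proof.* Choose $t$ and a unit vector $v$ with $\sum_{s\in P_t}\langle v,x_s\rangle^2=\rho$. Let $U=\pm e_1v^\top$ with a uniform sign. Put $g_s=-Ux_s/\eta$ for $s\in P_t$ and $g_s=0$ otherwise. All scores in $P_t$ are chosen before any feedback from $P_t$ arrives, so they are independent of the sign. Averaging gives $\rho/\eta\le\Lambda/(2\eta)+\rho/(2\eta)$. ∎

For the surrogate regret itself, we shorten the repetitions in the construction of [21].

**Proposition 3.4.** *Consider ranking with delay $D$. Let $\rho_0\in[D+1]$ and $B^2\ge m(D+1)$. For every full-information learner, some $B$-separable sequence with $\rho\le\rho_0$ gives*
$$\mathbb E[\mathcal R_T]\ge\frac1{4m}\min\{T,\rho_0B^2\}.$$

*Proof.* Let $n=\lfloor B^2/m\rfloor$. Present $e_1,\dots,e_n$ in order, each $\rho_0$ times, and repeat periodically. The period is at least $D+1$, so $\rho\le\rho_0$.

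Label each $e_i$ independently and uniformly by the identity or a fixed derangement. The matrix with these labels as columns has squared norm $mn\le B^2$ and zero surrogate loss. During the first period, every prediction is independent of its label. The two candidate labels have disjoint supports, so the expected loss is at least $1/2$ in each of these $\min\{T,\rho_0n\}$ rounds. ∎

The two fixed-delay updates used in [21] do not achieve Theorem 3.2, however they are tuned. By *delayed FTRL* we mean any rule whose estimator is a nonpositive multiple of the sum of the received gradients. This includes ODAFTRL [5], as used in [21], on a ball centered at zero.

**Proposition 3.5.** *Consider binary classification with the base-2 logistic loss, randomized decoding, and delay $D$.*

1. *On a sequence with $\rho=1$, BOLD with gradient descent from zero on a centered ball has $\mathbb E[\mathcal R_T]=\Omega(D\|U\|_{\rm F}^2)$.*
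2. *For large $D$ with $5\mid D+1$, on a sequence with $\rho\le6$, every delayed FTRL has $\mathbb E[\mathcal R_T]=\Omega(\|U\|_{\rm F}^2\log D)$.*

*In both cases, the comparator satisfies $\|U\|_{\rm F}^2=\Theta(D)$.*

The proof is in Appendix B.

## 4 Delayed bandit feedback

### 4.1 Algorithm with $O(\rho B^2+B\sqrt T)$ regret

**Algorithm.** We use the randomized decoding with uniform exploration of [21]. Draw $X_t\sim\mathrm{Ber}(q)$. If $X_t=1$, choose $\hat y_t$ uniformly from $\mathcal Y$. Otherwise, set $\hat y_t=\phi_\Omega(\theta_t)$. Given $\theta_t$, the expected target loss is at most $(1-a)S_t+q$.

We run (3) with an unbiased estimator that satisfies
$$\mathbb E\big[\|\hat g_t-g_t\|_2^2\mid\theta_t\big]\le\frac{\sigma^2}qS_t.\tag{4}$$
The inverse-weighted estimator $\hat g_t=\frac KqX_t\mathbb 1[\hat y_t=y_t]g_t$ satisfies (4) with $\sigma^2=bK$, by (1). To avoid $K$, we use the following version of the condition in [21, Assumption 3.5].

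**Assumption 4.1 (SELF\*).** The loss is $L(y';y)=\langle y',Vy+\mathbf b\rangle+c$ for a known invertible matrix $V$, vector $\mathbf b$, and constant $c$. Moreover, $Vy\in\operatorname{span}(\mathcal Y)$ for all $y\in\mathcal Y$. Writing $Q$ for the mean of $yy^\top$ over $\mathcal Y$, we have $\operatorname{tr}(V^{-1}Q^+V^{-\top})\le\omega$.

Ranking satisfies this with $\omega=m^5$ [21, Corollary 3.7]. Let $y_t^*$ be an output closest to $\hat y_\Omega(\theta_t)$ in the norm $\|\cdot\|$. We center the pseudo-inverse estimator at this output:
$$\hat g_t=\hat y_\Omega(\theta_t)-y_t^*-\frac{X_t}qV^{-1}Q^+\hat y_t\big(L(\hat y_t;y_t)-L(\hat y_t;y_t^*)\big).$$

The term containing $X_t$ has mean $V^{-1}Q^+QV(y_t-y_t^*)=y_t-y_t^*$, so the estimator is unbiased. The second moment of that term is at most $\frac\omega q\mathbb 1[y_t\ne y_t^*]$. If $y_t\ne y_t^*$, then $\|y_t-\hat y_\Omega(\theta_t)\|\ge\nu/2$, and hence $S_t\ge\lambda\nu^2/8$. Thus (4) holds with $\sigma^2=8\omega/(\lambda\nu^2)$.

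**Regret bounds and analysis.**

**Theorem 4.2.** *Take $q=\min\{1,\sigma B/\sqrt{2aT}\}$, $\eta=a/b$, and $\alpha=\sigma^2/(bq)$. For all delays and every $U$ with $\|U\|_{\rm F}\le B$,*
$$\mathbb E[\mathcal R_T]\le\frac{b\rho B^2}{2a}+\sigma B\sqrt{\frac{2T}a}.$$
*For ranking, this is at most $2\rho B^2+3m^{5/2}B\sqrt T$.*

*Proof.* If $q=1$, the claim follows from $\mathcal R_T\le T$. Otherwise, (1), (4), and Lemma 3.1 give
$$\mathbb E[\mathcal R_T]\le\frac{(\rho+\alpha)B^2}{2\eta}+\Big(\frac\eta2\Big(b+\frac{\sigma^2}{q\alpha}\Big)-a\Big)\mathbb E\sum_tS_t+qT=\frac{b\rho B^2}{2a}+\frac{\sigma^2B^2}{2aq}+qT.$$
Substituting $q$ finishes the proof. ∎

### 4.2 Lower bound with orthonormal pending inputs

Theorem 4.2 does not mention $D$, which might suggest that delay is harmless whenever $\rho=1$. We now show that the delay itself can force the $\sqrt T$ term.

**Theorem 4.3.** *Fix $\varepsilon\in(0,1)$. For all sufficiently large $D$, there is $m\le20(\ln(D+1))^{1+20/\varepsilon}$ with the following property. Let $B^2\ge D^{1+\varepsilon}$ and $T\ge D^\varepsilon B^2$. For every learner that ranks $m$ items under bandit feedback with delay $D$, there is a $B$-separable sequence such that:*

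1. *any $D+1$ consecutive inputs are orthonormal;*
2. *the input dimension is at most $B^2/m^6$;*
3. $\mathbb E[\mathcal R_T]\ge D^{-\varepsilon}\min\{B\sqrt T,\;DB^2\}$.

The condition on $B$ is nearly necessary for such sequences to exist. Indeed, (2) forces $\|Ux_t\|_2\ge1$, so orthonormality forces $B^2\ge D+1$.

*Proof sketch.* The comparator stores the table of a random low-degree polynomial $f$. Each batch of $D+1$ rounds tests one claim about the values of $f$ at a few points. Different rounds check the claim along different lines through those points. They therefore use disjoint features, although they all test the same claim.

The true ranking is the identity if the claim is false and a long cycle if it is true. True claims are rare. A full-information learner reads many values of $f$ from the cycles. A bandit learner that predicts the identity learns only that the claim was true, and learns it after the whole batch is lost. To learn more, it must deviate from the identity, and nearly all its deviations fall in batches with false claims. Appendix C gives the complete proof. ∎

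With full information and the same delay, Theorem 3.2 bounds the loss on these sequences by $2B^2$. With bandit feedback and no delay, the following proposition bounds it by $B^2\ln(1+4B)$.

**Proposition 4.4.** *For ranking with inputs in $\mathbb R^n$ and immediate bandit feedback, there is a learner, not necessarily efficient, that loses at most $2m^4n\ln(1+4B)$ on every $B$-separable sequence.*

The proof is in Appendix C.5. For example, take $B^2=D^{1+\varepsilon}$ and $T\ge D^2B^2$. Either restriction alone costs $\tilde O(D^{1+\varepsilon})$, whereas the two together cost at least $D^2$.

**Corollary 4.5.** *Let $\varepsilon,D,m$ be as in Theorem 4.3. Suppose $\rho_0\in[D+1]$, $B^2\ge D^{1+\varepsilon}$, and $T\le D^2B^2$. Let $R^*$ be the minimax expected surrogate regret for ranking under bandit feedback with delay $D$, over sequences with $\rho\le\rho_0$ and comparators of norm at most $B$. Then*
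$$\tfrac12D^{-\varepsilon}\,\Gamma\le R^*\le3m^{5/2}\,\Gamma,\qquad\text{where }\Gamma=\min\{T,\ \rho_0B^2+B\sqrt T\}.$$

*Proof.* The upper bound follows from Theorem 4.2 and $\mathcal R_T\le T$. Proposition 3.4 gives $\min\{T,\rho_0B^2\}\le4mR^*$.

If $T\ge D^\varepsilon B^2$, Theorem 4.3 gives $B\sqrt T\le D^\varepsilon R^*$, so $\Gamma\le(4m+D^\varepsilon)R^*$. Otherwise, $B\sqrt T\le D^{\varepsilon/2}B^2$, so $\Gamma\le8mD^{\varepsilon/2}R^*$. Both bounds are at most $2D^\varepsilon R^*$ for large $D$. ∎

## 5 Conclusion

Under full information, the price of delay in OSP is governed by the linear redundancy of the pending inputs. Under bandit feedback, orthonormal inputs can still test the same fact, and almost the entire factor $D$ returns.

Two limitations remain. Our bandit bounds do not match for $T>D^2B^2$, where the lower bound stops growing. In particular, we do not prove an $\Omega(\sqrt T)$ bound for fixed $B$ and $D$. Our construction also uses the ability of an assignment problem to evaluate a long modular sum. We do not know whether a loss polynomial in $D$ occurs at $\rho=1$ in multiclass classification with few classes, relative to the $O(B^2)$ full-information bound.

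## A Additional related work

**Delayed feedback.** General bounds for delayed learning are usually stated in terms of total delay or the number of outstanding observations [5, 9, 17, 18]. For multi-armed bandits, the worst-case costs of delay and bandit feedback add, up to logarithmic factors [3]. Theorem 4.3 shows that this additivity can fail once the inputs are constrained.

**Correlation between inputs.** Langford et al. [13] express the cost of delayed gradient descent through inner products of nearby gradients. Their decomposition already explains the full-information case with exactly orthogonal pending inputs. For i.i.d. data, they scale the delay by the Frobenius norm of the second-moment matrix. McMahan and Streeter [15] adapt to overlap between gradients coordinate by coordinate. Takáč et al. [19] show that the spectral norm of the data controls the speedup from random mini-batches. Theorem 3.2 concerns adversarial sequences with arbitrary overlapping delays.

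**Sources of the techniques.** The potential in Lemma 3.1 is an indefinite quadratic form of the kind used in $H^\infty$ filtering and prediction [6], applied to the pseudo-observations $\theta_s-\eta\hat g_s$. The exactness in Proposition 3.3 is in the spirit of Arveson's distance formula [8]. We add the adaptation to unknown $\rho$, the discount on estimator variance, and the application to surrogate regret. Centering the estimator is a control-variate step, as in doubly robust estimation [4].

The lower bound uses decoding along lines [1, 14], which is a basic example of a locally decodable code [11]. It also uses a closure inequality for polynomials [16] and the encoding of paths as cycle covers [12]. Making informative rounds rare is familiar from apple tasting [7]. Proposition 4.4 is a halving argument of the type used in [10].

## B Details omitted from Section 3

*Proof of Proposition 3.5.* All labels are the first class. Write the difference of the two scores as $\theta=\langle u,x\rangle$, where $U$ has rows $\pm u^\top/2$. The surrogate loss is $\log_2(1+2^{-\theta})$. It equals $1$ at $\theta=0$ and is below $0.1$ at $\theta=4$. Its derivative lies in $(-1,0)$ and equals $-1/2$ at zero. The decoding of [20] errs with probability at least $1/2$ when $\theta\le0$.

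*Part 1.* Cycle through $e_1,\dots,e_{D+2}$ for $T=(D+1)(D+2)$ rounds. Then $\rho=1$. Each of the $D+1$ copies sees each input exactly once, so all scores are zero. Against $u=4\sum_ie_i$, the expected surrogate regret is at least $0.4T=\Omega(D\|u\|_2^2)$.

*Part 2.* Write $D+1=5G$, and define $H\in\mathbb R^{G\times G}$ by
$$H_{ji}=\frac1{\pi(j-i+1/2)}.$$
This is a section of the Toeplitz operator with symbol $\mathrm i e^{-\mathrm it/2}$ on $(0,2\pi)$, so $\|H\|_{\rm op}\le1$. Take orthonormal vectors $e_0$ and $e_{k,i}$ for $k\ge0$ and $i\in[G]$.

Stage $k\ge1$ has $G$ groups of five rounds. Group $j$ presents $e_{k,j}$ and then four copies of
$$v_{k,j}=\frac12\Big(\frac{e_0}{\sqrt G}-\sum_{i=1}^GH_{ji}e_{k-1,i}\Big).$$
The Gram matrix of $(v_{k,j})_j$ is $\frac14(\mathbf 1\mathbf 1^\top/G+HH^\top)$, which has norm at most $1/2$. Thus the inputs have norm at most one, and $\sum xx^\top$ over one stage has norm at most $3$. A pending set meets at most two stages, so $\rho\le6$.

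Each $e_{k,j}$ is orthogonal to all earlier inputs. Its score is zero and its derivative is $-1/2$.

For $k\ge2$, consider the received inputs that are not orthogonal to $v_{k,j}$. They are $e_{k-1,1},\dots,e_{k-1,j}$ and at most $4Gk$ inputs of type $v$ from earlier stages. Each of the latter has inner product $1/(4G)$ with $v_{k,j}$. The score of $v_{k,j}$ is therefore a nonnegative multiple of a number at most
$$k-\frac14\sum_{i\le j}H_{ji}\le k-\frac{\ln j}{4\pi}.$$

Run $\lfloor\ln(G/4)/(4\pi)\rfloor$ stages. In each stage after the first, this score is nonpositive for every $j\ge G/4$. The learner's expected loss in the stage is then at least $G/2+3G/2=2G$. The comparator $u=8\sqrt G\,e_0$ loses at most $1.4G$ per stage. The expected surrogate regret is $\Omega(G\log G)$. ∎

## C Details omitted from Section 4

Put $N=D+1$ and $\beta=\varepsilon/10$. Choose a prime $p$ between $(\ln N)^{1/\beta}$ and $2(\ln N)^{1/\beta}$, and set
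$$h=\lceil\log_pN\rceil,\qquad\ell=5h,\qquad r=\ell p,\qquad m=rp.$$
Throughout, $D$ is sufficiently large in terms of $\varepsilon$. Then $2\le h\le\ln N\le p^\beta$, $N\le p^h\le pN$, and $m\le20(\ln N)^{1+20/\varepsilon}$. Every fixed power of $m$ is $N^{o(1)}$.

### C.1 Low-degree polynomials

Let $\mathcal F$ be the space of polynomial functions $\mathbb F_p^h\to\mathbb F_p$ of total degree at most $p-2$. Its dimension is
$$M=\binom{p-2+h}h\ge(p/h)^h\ge N^{1-\beta}.$$
Write $\mathrm{ev}_z$ for the linear functional $f\mapsto f(z)$ on $\mathcal F$.

**Lemma C.1.**

1. *For all $f\in\mathcal F$ and $z,v\in\mathbb F_p^h$, we have $\sum_{\xi\in\mathbb F_p}f(z+\xi v)=0$.*
2. *For every subspace $\mathcal V$ of the dual of $\mathcal F$, a uniform $z$ satisfies $\Pr[\mathrm{ev}_z\in\mathcal V]\le\dim(\mathcal V)/M$.*

*Proof.* The first claim holds because $\sum_\xi\xi^j=0$ in $\mathbb F_p$ for $0\le j\le p-2$.

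For the second, choose $M$ points whose evaluations form a basis of the dual. Since $\mathcal F$ is translation invariant, every translate of this set also gives a basis. Each translate thus contains at most $\dim\mathcal V$ points with $\mathrm{ev}_z\in\mathcal V$. Average over translates. ∎

### C.2 Checking sums with a ranking

Call the $r$ pairs $i=(j,\xi)\in[\ell]\times\mathbb F_p$ *layers*. Order them lexicographically and cyclically, with $\xi=0,1,\dots,p-1$, and let $i^+$ be the successor of $i$. The $m$ items are the pairs $(i,u)$ with $u\in\mathbb F_p$.

For a layer $i$ and a symbol $c\in\mathbb F_p$, define an $m\times m$ matrix $\Theta_i(c)$ that is zero outside the rows $(i,\cdot)$. Row $(i,u)$ has the following entries:

- $0$ on the diagonal;
- $1$ in column $(i^+,u+c)$, unless $i=(j,0)$ for some $j$ and $u\ne0$;
- $-m$ everywhere else.

For a word $\mathbf c=(c_i)_i$, put $\Theta(\mathbf c)=\sum_i\Theta_i(c_i)$. Call $\mathbf c$ *accepted* if $\sum_\xi c_{(j,\xi)}=0$ for every $j$.

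**Lemma C.2.** *The score $\langle\Theta(\mathbf c),y\rangle$ has a unique maximizer $y(\mathbf c)\in\mathcal Y$, which leads by at least $1$. It is an $r$-cycle if $\mathbf c$ is accepted and the identity otherwise.*

*Proof.* The identity has score $0$. Any permutation that uses an entry $-m$ has score at most $-1$. The remaining permutations consist of fixed points and cycles of $1$-entries.

Such a cycle passes through all layers in order and can leave layer $(j,0)$ only from $u=0$. It then reaches the next layer of this form at $u=\sum_\xi c_{(j,\xi)}$. Hence a cycle exists exactly when $\mathbf c$ is accepted. In that case it is unique and has length and score $r$. ∎

**Inputs.** Fix distinct $v_1,\dots,v_N\in\mathbb F_p^h$. A *batch* consists of $N$ consecutive rounds. It is specified by points $z=(z_1,\dots,z_\ell)$ and claimed values $w\in\mathbb F_p^\ell$. We write $f(z)=(f(z_j))_j$.

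In round $s$ of the batch, each layer receives a *key*. Layer $(j,0)$ receives $(v_s,w_j)$, and layer $(j,\xi)$ with $\xi\ne0$ receives $z_j+\xi v_s$.

Input coordinates are indexed by triples consisting of a parity bit, a layer, and a possible key for that layer. Their number is at most $4\ell p^{h+1}\le4mN$. For each layer, the input of a round has value $r^{-1/2}$ at the coordinate given by the parity of the batch index, that layer, and its key. All other entries are zero.

Within a batch, each layer receives $N$ distinct keys. Adjacent batches have different parities. Therefore any $N$ consecutive inputs are orthonormal.

**Labels.** Given $f\in\mathcal F$, assign the symbol $c$ to a key $(v,c)$ and the symbol $f(z')$ to a key $z'\in\mathbb F_p^h$. For a coordinate with layer $i$ and symbol $c$, let the corresponding column of $U_f$ be $m\sqrt r\,\Theta_i(c)$. Each column has squared norm at most $m^2r\cdot pm^3=m^6$, so
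$$\|U_f\|_{\rm F}^2\le4m^7N.\tag{5}$$

If the keys of a round have symbols $\mathbf c$, then $U_fx=m\Theta(\mathbf c)$. Give that round the label $y(\mathbf c)$. By Lemma C.2 and (2), $U_f$ has zero surrogate loss. By Lemma C.1,
$$\sum_\xi c_{(j,\xi)}=w_j+\sum_{\xi\ne0}f(z_j+\xi v_s)=w_j-f(z_j).$$
Thus all labels in a batch are $r$-cycles if $w=f(z)$, and all are the identity otherwise.

### C.3 Mistakes against one random polynomial

Let $J$ be an integer with $N^{9\beta}\le J\le N^2$, and put $k=N^{-4\beta}\sqrt J$. Then
$$16\le k\le N^{1-4\beta},\qquad k/J\le1/2,\qquad k^2/J=N^{-8\beta}.$$

Draw $f$ uniformly from $\mathcal F$, and generate $J$ batches independently given $f$. In each batch, $z$ is uniform. With probability $k/J$ the batch is *planted*, and $w=f(z)$. Otherwise, $w$ is independent and uniform. A *mistake* is a round with $\hat y_t\ne y_t$.

**Lemma C.3.** *Under bandit feedback with delay $D$, every learner makes at least $kN/16$ mistakes in expectation on these batches.*

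*Proof.* By fixing its randomness, we may assume that the learner is deterministic.

**Step 1: removing accidental true claims.** Modify the game by labeling every unplanted batch with the identity. This changes the sequence with probability at most $Jp^{-\ell}\le JN^{-5}$. It therefore changes the expected number of mistakes by at most $JN\cdot JN^{-5}\le1$.

Let $\mu$ be the expected number of mistakes in the modified game. It suffices to prove $\mu\ge kN/8$, so we may assume $\mu\le kN$.

**Step 2: the learner's information.** A *probe* is a round in which the prediction is not the identity. The *record* of a batch contains $(z,w)$ and says whether the batch was planted. For a planted batch, it also contains the values $f(z_j+\xi v_s)$ for every probe $s$ and all $j,\xi$.

The record determines the feedback on all predictions made in the batch. In an unplanted batch, all labels are known. In a planted batch, the labels of probes are determined by the record, and every other round returns the loss $r/m$.

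No feedback from a batch arrives before its last prediction. Hence, given the earlier records, the set of probes in the current batch is a function of $(z,w)$. Denote its size by $e(z,w)$.

As a function of $f$, the likelihood of the earlier records is a constant times the indicator that $f$ has the recorded values. These values include $f(z)=w$ for planted batches. Thus, given the records, $f$ is uniform on the affine space that these values define.

Let $\mathcal V$ be the span of the corresponding evaluation functionals. Each planted batch adds at most $\ell$ to $\dim\mathcal V$, plus at most $r$ for each of its probes. Call a batch *live* if $\dim\mathcal V\le N^{1-3\beta}$ when it starts.

**Step 3: few probes fall in live planted batches.** Condition on earlier records for which the current batch is live. Let $\zeta$ count the indices $j$ with
$$\mathrm{ev}_{z_j}\in\mathcal V+\operatorname{span}(\mathrm{ev}_{z_1},\dots,\mathrm{ev}_{z_{j-1}}).$$
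By Lemma C.1, given $z_1,\dots,z_{j-1}$, this event has probability at most
$$\frac{N^{1-3\beta}+\ell}{M}\le\frac{N^{-\beta}}\ell.$$
With $j_0=\lceil2/\beta\rceil$, a union bound over sets of $j_0$ indices gives $\Pr[\zeta\ge j_0]\le N^{-\beta j_0}\le N^{-2}$.

Given $z$, the vector $f(z)$ is uniform on an affine space of dimension $\ell-\zeta$. Its probability mass function is therefore at most $p^\zeta$ times the uniform one on $\mathbb F_p^\ell$. Let $\bar e$ be the mean of $e(z,w)$ under uniform $(z,w)$. Since $e\le N$,
$$\mathbb E[e(z,f(z))]\le p^{j_0}\bar e+1/N.$$

Every probe in an unplanted batch is a mistake. The conditional expected number of mistakes in the current batch is thus at least $\bar e/2$.

Let $Z$ be the total number of probes in live planted batches. Multiplying by the planting probability and summing over batches gives
$$\mathbb E[Z]\le\frac kJ\cdot2p^{j_0}\mu+\frac kN\le2p^{j_0}N^{1-8\beta}+1\le\tfrac14N^{1-4\beta}.$$
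The last inequality holds because $j_0$ depends only on $\varepsilon$, so $p^{j_0}=N^{o(1)}$.

**Step 4: counting mistakes.** Let $A$ be the number of planted batches. Chebyshev's inequality gives $\Pr[|A-k|>k/2]\le4/k\le1/4$. Markov's inequality gives $\Pr[Z>N^{1-4\beta}]\le1/4$. With probability at least $1/2$, neither event occurs.

In that case every batch is live. Otherwise, at the start of the first batch that is not live, we would have
$$\dim\mathcal V\le\ell A+rZ\le(2\ell+r)N^{1-4\beta}\le N^{1-3\beta},$$
which is a contradiction.

Every round of a planted batch that is not a probe is a mistake. There are consequently at least $AN-Z\ge kN/2-N\ge kN/4$ mistakes. Hence $\mu\ge kN/8$. ∎

### C.4 Proof of Theorem 4.3

Let $C=\lfloor B^2/(4m^7N)\rfloor$. Since $B^2\ge D^{1+\varepsilon}$, we have $C\ge1$ and
$$\frac{B^2}{8m^7}\le CN\le B^2.$$
Put $J=\min\{\lfloor T/(CN)\rfloor,N^2\}$. The assumption $T\ge D^\varepsilon B^2$ gives
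$$J\ge\min\{T/(2B^2),N^2\}\ge N^{9\beta}.$$

Concatenate $C$ independent copies of the sequence in Appendix C.3, using disjoint input coordinates. Extend the last copy with further batches, and stop at round $T$. By (5), the resulting sequence is $B$-separable. Any $N$ consecutive inputs are orthonormal, and the input dimension is at most $4mNC\le B^2/m^6$.

Lemma C.3 applies to each copy after conditioning on the earlier copies. Every mistake costs at least $2/m$. The expected loss is therefore at least
$$\frac2m\cdot C\cdot\frac{kN}{16}\ \ge\ \frac{B^2N^{-4\beta}\sqrt J}{64m^8}\ \ge\ \frac{N^{-4\beta}}{128m^8}\min\{B\sqrt T,NB^2\}.$$
For large $D$, this is at least $D^{-\varepsilon}\min\{B\sqrt T,DB^2\}$. Some fixed sequence in the support has at least this expected loss. ∎

### C.5 Proof of Proposition 4.4

Take a $\frac12$-net of the Frobenius ball of radius $B$, with at most $(1+4B)^{dn}$ elements. Each element $U'$ defines a rule $x\mapsto\operatorname{argmax}_y\langle U'x,y\rangle$, with ties broken in a fixed way. By (2) and $\|y-y'\|_2\ge2$, an element within distance $1/2$ of a separating $U$ labels every round correctly.

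Keep the rules consistent with the feedback so far. Fix at most $d$ outputs that affinely span $\mathcal Y$, which is possible because its affine dimension is less than $d$. In each round, every surviving rule predicts a loss value for each of these outputs.

Suppose that, for one of these outputs, no value is predicted by more than a $1-1/(2d)$ fraction of the rules. Play that output. The feedback removes at least a $1/(2d)$ fraction of them.

Otherwise, more than half of the rules agree on all these values. Since $L(\cdot;y)$ is affine and vanishes only at $y$, those rules predict the same label. Play that label. A mistake removes all of them.

In both cases, a mistake multiplies the number of rules by at most $1-1/(2d)$. One rule always survives, so there are at most $2d\cdot dn\ln(1+4B)=2m^4n\ln(1+4B)$ mistakes. Each costs at most one. ∎
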